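# What short Gaussian panels reveal about huge networks with known blocks

Claude

*Autonomous unpublished manuscript*

**Summary** We study a Gaussian panel observed over $T$ independent periods, whose units form $G$ known blocks of size $M$. Units in a block share a time effect and a variance. Their errors are linked by an unknown network, restricted only by bounds on the eigenvalues of its correlation matrix. We characterize the information that the panel carries when labels within blocks are ignored. If $T\le c\ln M$ and $G\le M^c$, for a small constant $c$, block averages of Hermite polynomials are asymptotically sufficient, and the panel is asymptotically equivalent to a Gaussian vector and a sequence of independent Wishart matrices. The network enters only through block sums of powers of its pairwise correlations. Hence hubs, triangles and conditional independence between blocks cannot in general be detected. The order $\ln M$ in this equivalence is optimal. Strong ties between blocks, however, can be found from very few periods. Suppose that tied blocks share order $M$ pairs with absolute correlation at least $\rho$, that correlations between other blocks are smaller by a fixed margin, and that $\ln M/(\ln\ln G)^2\to\infty$. Then the sharp threshold for recovering the ties is $T=\ln\ln G/|\ln(1-\rho^2)|$, whereas ordinary block averages need at least order $\ln G$ periods.

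**Keywords:** *Asymptotic equivalence, Block-wise dependence, Graphical modelling, Permanents, Short panels.*

## 1. INTRODUCTION

Networks of regions, firms or households are often estimated from panels with many units and few periods. A standard tool is the Gaussian graphical model, fitted for example by the Graphical LASSO (GLASSO) of Friedman et al. (2008). Even in a sparse network of $N$ units, locating the links requires a number of periods of order $\ln N$ (Wang et al., 2010). This bound does not say what can be done with fewer periods. An applied researcher may only want the number of links, the prevalence of hubs, or the pattern of dependence between known groups. Such features are averages over many units, and one might hope to estimate them without locating any link.

Moscone et al. (2017) approach huge networks by assuming that the covariance between two units depends only on the known blocks to which they belong. Their block-GLASSO is applied to block averages. It is tried on simulated panels of up to 2,000 units over 20 periods, and on 1,088 European regions. They also examine departures from the block-wise structure within blocks. Their work raises two questions. If individual units are linked by an arbitrary network, what is lost by averaging? And what could any method learn from so short a panel?

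In this paper, we answer both questions for Gaussian panels with large blocks and equal variances within blocks. We add to the block-wise model an arbitrary, well-conditioned correlation matrix $(\rho_{ij})$ of unit-level errors. Block membership is the only prior information on who is linked to whom. When $T\le c\ln M$ and $G\le M^c$, we show that the panel, with labels within blocks ignored, is asymptotically equivalent in the sense of Le Cam (1986) to an explicit experiment. This consists of one Gaussian vector and a sequence of independent $G\times G$ Wishart matrices. The first matrix is the input of the block-GLASSO. For $k\ge3$, the $k$th has $\binom{T+k-1}{k}$ degrees of freedom, and its scale matrix collects the block sums of $\rho_{ij}^k$. The approximation is uniform and needs no sparsity.

The result has a negative side and a positive side. Nothing beyond the distribution of pairwise correlations, within and between blocks, can be learned. For example, a network containing order $M$ triangles or hubs can be indistinguishable from a collection of isolated pairs. On the other hand, the higher-order matrices have far more than $T$ degrees of freedom. Under the separation and block-size conditions of Section 4.2, they reveal which blocks are strongly tied from order $\ln\ln G$ periods, and we find the exact constant.

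The closest earlier work concerns the broken sample problem of DeGroot et al. (1971), in which independent pairs are observed without their pairing. In our terms, this is the case of two blocks joined by a perfect matching. Bai and Hsing (2005) gave conditions under which the dependence cannot be detected consistently. Jiao et al. (2025) obtained sharp detection thresholds, in fixed and growing dimension. They also proposed tests based on averages of eigenfunctions, the idea behind the statistics used below. These results concern a test of independence against matched pairs with a known law. Ours covers all well-conditioned networks, a growing number of blocks, and every label-invariant decision problem with bounded loss. Han and Niles-Weed (2024) bound the divergence between a shuffled vector of independent variables and its i.i.d. counterpart. Efron (2010) and Delattre and Roquain (2016) describe the covariance and weak limits of the empirical distribution of correlated normal variables. Power sums of correlations appear there, but weak convergence does not exclude further information in the sample.

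Among work on networks, Neykov et al. (2019) give lower bounds for testing graph properties that can be altered by changing a few edges. The networks that we show to be indistinguishable differ in a fixed fraction of their edges. Boot and Juodis (2026) use instruments to test for peer effects in short panels without identifying the network. Our proof rests on an approximation of a permanent. Determinantal approximations of this kind are due to McCullagh (2014); see also Harchaoui et al. (2024), Duan et al. (2026), Ottolini and Starr (2026) and Tripathi (2026). We need a version with unbounded entries, growing rank and fluctuating margins, and we prove it directly.

Section 2 sets out the model and Section 3 states the main theorems. Section 4 derives their implications for network estimation, and Section 5 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. TV is total variation distance, with values in $[0,1]$, and KL is Kullback–Leibler divergence. The Wishart law $\mathcal W(d,\mathbf V)$ is that of a sum of $d$ outer products of independent $N(\mathbf 0,\mathbf V)$ vectors; it may be singular.

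## 2. BLOCK-WISE DEPENDENCE WITH AN UNKNOWN NETWORK OF UNITS

There are $N=GM$ units, divided into $G\ge1$ known blocks of size $M$. For $t=1,\ldots,T$, let

$$y_{it}=f_{gt}+\gamma_g^{1/2}e_{it},\qquad i\in g,\tag{2.1}$$

where $(f_{1t},\ldots,f_{Gt})'\sim N(\mathbf 0,\boldsymbol\Sigma_G)$ and $(e_{1t},\ldots,e_{Nt})'\sim N(\mathbf 0,\mathbf R)$. These vectors are independent of each other and over time. The matrix $\boldsymbol\Sigma_G$ is any positive semi-definite matrix, and $\boldsymbol\Gamma_G=\mathrm{diag}(\gamma_1,\ldots,\gamma_G)$ is any positive diagonal matrix. The correlation matrix $\mathbf R=(\rho_{ij})$ satisfies, for a fixed $\kappa>1$,

$$\kappa^{-1}\mathbf I\preceq\mathbf R\preceq\kappa\mathbf I.\tag{2.2}$$

The upper bound is weak cross-sectional dependence in the sense of Chudik et al. (2011). All of $\theta=(\boldsymbol\Sigma_G,\boldsymbol\Gamma_G,\mathbf R)$ is unknown, and $\Omega_\kappa$ denotes the set of such parameters. The basic model of Moscone et al. (2017) has $\mathbf R=\mathbf I$.

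Write $\mathbf y_i=(y_{i1},\ldots,y_{iT})'$. The *shuffled panel* is obtained by permuting the $\mathbf y_i$ uniformly and independently within each block. We denote its law by $P_\theta$. Shuffling costs nothing in a problem whose parameter set and loss are invariant to relabelling within blocks. Indeed, the risk of a rule applied to the shuffled panel is an average of its risks at relabelled parameters, so the minimax risks of the two panels coincide. Counting links, testing for hubs and estimating a graph of blocks are problems of this type.

For $k\ge1$, let $\mathbf V_k$ be the $G\times G$ matrix with elements

$$v_{k,gh}=\frac1M\sum_{i\in g,\,j\in h}\rho_{ij}^k.\tag{2.3}$$

By the Schur product theorem, (2.2) remains true after element-wise multiplication by a correlation matrix. Hence $(\rho_{ij}^k)$, and therefore $\mathbf V_k$, has eigenvalues in $[1/\kappa,\kappa]$. The block averages $\bar y_{gt}$ have covariance matrix

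$$\boldsymbol\Psi_G=\boldsymbol\Sigma_G+M^{-1}\boldsymbol\Gamma_G^{1/2}\mathbf V_1\boldsymbol\Gamma_G^{1/2}.$$

We say that two experiments are *within distance* $\delta$ if each can be turned into the other by a randomization that does not depend on $\theta$, with TV error at most $\delta$ for every $\theta\in\Omega_\kappa$. For losses in $[0,1]$, any risk function attainable in one is then attainable in the other up to $\delta$.

## 3. HIGHER-ORDER BLOCK AVERAGES

Let $\phi$ be the standard normal distribution on $\mathbb R^T$. The products of Hermite polynomials of total degree $k$ span a subspace of $L^2(\phi)$ of dimension

$$D_k=\binom{T+k-1}{k}.$$

Choose an orthonormal basis $H_{k1},\ldots,H_{kD_k}$ of this subspace, with

$$H_{1t}(\mathbf x)=x_t,\qquad H_{2D_2}(\mathbf x)=(|\mathbf x|^2-T)/\sqrt{2T}.$$

Put $d_2=D_2-1$, and $d_k=D_k$ for $k\ge3$. We reduce the data in two steps.

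STEP 1. In each block, compute the average $\bar{\mathbf y}_g$, the variance $s_g^2=(MT)^{-1}\sum_{i\in g}|\mathbf y_i-\bar{\mathbf y}_g|^2$, and the standardized observations $\hat{\mathbf y}_i=(\mathbf y_i-\bar{\mathbf y}_g)/s_g$.

STEP 2. With $K=\lfloor(\ln M)/20\rfloor$, compute

$$\hat z_{g,k\ell}=M^{-1/2}\sum_{i\in g}H_{k\ell}(\hat{\mathbf y}_i),\qquad 2\le k\le K,\quad \ell\le d_k.\tag{3.1}$$

Let $\mathbf S$ collect $\sqrt M\,\bar{\mathbf y}_g$, $\sqrt{MT/2}\,\ln s_g^2$ and the $\hat z_{g,k\ell}$, over all blocks.

THEOREM 3.1. (SUFFICIENCY) *For every $\kappa>1$ there is $c>0$ such that, if*

$$T\le c\ln M\quad\text{and}\quad G\le M^c,\tag{3.2}$$

*the shuffled panel is within distance $M^{-c}$ of the experiment in which only $\mathbf S$ is observed.*

THEOREM 3.2. (LIMIT EXPERIMENT) *The constant $c=c(\kappa)$ can be chosen so that, under (3.2), the shuffled panel is also within distance $M^{-c}$ of the experiment with independent observations*

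$$\mathbf W_1\sim\mathcal W(T,M\boldsymbol\Psi_G),\qquad \mathbf u\sim N\big(\sqrt{MT/2}\,\ln\boldsymbol\gamma,\ \mathbf V_2\big),\qquad \mathbf W_k\sim\mathcal W(d_k,\mathbf V_k),\quad k\ge2,\tag{3.3}$$

*where $\ln\boldsymbol\gamma=(\ln\gamma_1,\ldots,\ln\gamma_G)'$.*

The observations $\mathbf W_1$ and $\mathbf u$ correspond to the two inputs of the block-GLASSO. If $\mathbf R=\mathbf I$, every $\mathbf V_k$ equals $\mathbf I$ and the remaining matrices are pure noise. In general, they are exactly what the block-GLASSO discards. Their sample counterparts are

$$\hat w_{k,gh}=\sum_{\ell\le d_k}\hat z_{g,k\ell}\,\hat z_{h,k\ell}.\tag{3.4}$$

For $k=2$, this is a centred sum of squared cross-products, of the type used by Breusch and Pagan (1980). The degrees of freedom grow quickly. With $T=10$, we have $d_2=54$, $d_3=220$ and $d_4=715$.

The main difficulty is to prove that nothing else in the data is informative. The likelihood of the shuffled panel is an average of $(M!)^G$ dependent Gaussian densities. Using the lower bound in (2.2), we split off a component of the errors that is independent across units. Conditionally on the remainder, the likelihood is a product of $G$ permanents. We evaluate each with small *relative* error. This precision is needed because the laws $P_\theta$ are typically far apart when $T$ or $G$ grows.

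## 4. IMPLICATIONS FOR NETWORK ESTIMATION

### 4.1. Which networks can be told apart

Consider two models that agree on the parameters estimated by the block-GLASSO. One number determines whether they can be distinguished.

THEOREM 4.1. (DISTINGUISHABILITY) *Assume (3.2). Let $\theta,\tilde\theta\in\Omega_\kappa$ have the same $\boldsymbol\Psi_G$ and $\boldsymbol\Gamma_G$, and put $\mathcal J=\sum_{k\ge2}D_k\|\mathbf V_k-\tilde{\mathbf V}_k\|_F^2$. For a constant $C$ depending only on $\kappa$,*

$$1-e^{-\mathcal J/C}-2M^{-c}\le\mathrm{TV}(P_\theta,P_{\tilde\theta})\le(1-e^{-C\mathcal J})^{1/2}+2M^{-c}.$$

As $M\to\infty$, consistent discrimination is therefore possible if and only if $\mathcal J\to\infty$. For example, take one block and compare independent errors with errors in which a fraction $\omega$ of the units are paired with correlation $\rho$. Adjust $\boldsymbol\Sigma_G$ to keep $\boldsymbol\Psi_G$ fixed. Then

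$$\mathcal J=\omega^2\{(1-\rho^2)^{-T}-1-T\rho^2\},$$

so the smallest detectable fraction decreases exponentially in $T$.

Very different networks can have $\mathcal J=0$. Fix a *motif*, by which we mean an $n_0\times n_0$ correlation matrix satisfying (2.2), with its units assigned to blocks. Let $m=\lfloor M/n_0^2\rfloor$. Network A consists of $m$ independent copies of the motif. Network B contains, for each pair of units in the motif, $m$ isolated pairs with the same correlation and the same block memberships. In both networks, all remaining units have independent errors.

COROLLARY 4.1. (MOTIFS) *(a) Give networks A and B the same $\boldsymbol\Sigma_G$ and $\boldsymbol\Gamma_G$. Under (3.2), every test between the within-block relabellings of A and those of B has maximal error probabilities that sum to at least $1-2M^{-c}$.*

*(b) Suppose that some unit of the motif is correlated with two others, and that $\boldsymbol\Sigma_G=\mathbf 0$ and $\boldsymbol\Gamma_G=\mathbf I$. There is a constant $C$, depending on the motif, such that a consistent test exists when $T\ge C\ln N$ and $M\to\infty$. Hence the order $\ln M$ in Theorem 3.2 cannot be improved.*

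Taking the motif to be a triangle or a star shows that clustering and hubs cannot in general be detected. For another example, let $\boldsymbol\Sigma_G=\mathbf 0$ and take a Markov chain of three units, in blocks 1, 2 and 3, with successive correlations $\rho\neq0$. In network A, blocks 1 and 3 are conditionally independent given the other blocks. In network B, they are joined by $m$ links with partial correlation $\rho^2$. The two conditional independence graphs have $2m$ and $3m$ links. Thus, under (3.2), neither the number of links nor the conditional independence graph of the blocks can be estimated consistently, uniformly over $\Omega_\kappa$. Some further restriction, such as the block-wise assumption, is necessary.

The same applies to global features. With one block, let $\mathbf R=\mathbf I+\rho\mathbf A$, where $\mathbf A$ is the adjacency matrix of a $d$-regular graph and $|\rho|d<1$. Then $v_{k,11}=1+d\rho^k$ for every such graph. Under (3.2), a connected graph with short paths cannot be told from a union of small cliques.

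### 4.2. Recovering strong ties between blocks

Fix $0\le\rho_0<\rho<1$, $\omega\in(0,1]$ and $\kappa\ge1/(1-\rho)$. Call two distinct blocks $g$ and $h$ *tied* if at least $\omega M$ pairs $(i,j)\in g\times h$ have $|\rho_{ij}|\ge\rho$. Let $\Omega^*$ be the subset of $\Omega_\kappa$ on which $|\rho_{ij}|\le\rho_0$ whenever $i$ and $j$ belong to distinct blocks that are not tied. Correlations within blocks are subject only to (2.2).

We declare $g$ and $h$ to be tied if

$$\hat w_{k,gh}/d_k>\omega\rho^k/2,\tag{4.1}$$

where $k$ is an even integer nearest to $T\rho^2/(1-\rho^2)$.

THEOREM 4.2. (RECOVERY THRESHOLD) *Fix $\varepsilon\in(0,1)$, let $G\to\infty$, and put*

$$T^*=\frac{\ln\ln G}{|\ln(1-\rho^2)|}.$$

*(a) Suppose that $T\ge(1+\varepsilon)T^*$ and $\ln M/(\ln\ln G)^2\to\infty$. Then rule (4.1), applied to the first $\lceil(1+\varepsilon)T^*\rceil$ periods, finds exactly the tied pairs with probability tending to one, uniformly over $\Omega^*$.*

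*(b) If $T\le(1-\varepsilon)T^*$, then for any $M$ and any estimator, the infimum over $\Omega^*$ of the probability of exact recovery tends to zero.*

*(c) For estimators that use only the block averages $\bar y_{gt}$, the conclusion of (b) holds whenever $T=o(\ln G)$.*

This theorem does not need (3.2), and the blocks may be smaller than any power of $G$. The rule in (a) uses a number of basis functions that is polylogarithmic in $G$, so it costs $N+G^2$ operations up to such a factor. It is also unaffected by the $f_{gt}$. In particular, it tolerates pervasive common factors whose loadings are constant within blocks.

## 5. CONCLUDING REMARKS

In a short Gaussian panel with large known blocks and a well-conditioned error network, the label-invariant information is carried by block averages of polynomials. These averages reveal power sums of pairwise correlations and nothing else about the network. This excludes general estimators of many familiar network statistics. It also allows well-separated ties between blocks to be found with exponentially fewer periods than ordinary averages require.

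The results are asymptotic. The constant $c$ delivered by the proof is small, and Theorems 3.1 and 3.2 do not cover designs with many small blocks. Normality and equal variances within blocks matter, because departures from either would shift the statistics (3.1). It would be useful to allow unknown marginal distributions and regressors, and to find the largest ratio $T/\ln M$ for which the equivalence holds.

## REFERENCES

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields 131*, 528–52.

Barvinok, A. (1996). Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research 21*, 65–84.

Boot, T. and A. Juodis (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Breusch, T. S. and A. R. Pagan (1980). The Lagrange multiplier test and its applications to model specification in econometrics. *Review of Economic Studies 47*, 239–53.

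Chudik, A., M. H. Pesaran and E. Tosetti (2011). Weak and strong cross-section dependence and estimation of large panels. *Econometrics Journal 14*, C45–90.

DeGroot, M. H., P. I. Feder and P. K. Goel (1971). Matchmaking. *Annals of Mathematical Statistics 42*, 578–93.

Delattre, S. and E. Roquain (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli 22*, 302–24.

Duan, D., H. Lyu and W. Powell (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *Journal of the American Statistical Association 105*, 1042–55.

Friedman, J., T. Hastie and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics 9*, 432–41.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

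Harchaoui, Z., L. Liu and S. Pal (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli 30*, 1945–70.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Jiao, S., Y. Wu and J. Xu (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. New York, NY: Springer.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *Journal of Statistical Computation and Simulation 84*, 404–14.

Moscone, F., E. Tosetti and V. Vinciotti (2017). Sparse estimation of huge networks with a block-wise structure. *Econometrics Journal 20*, S61–85.

Neykov, M., J. Lu and H. Liu (2019). Combinatorial inference for graphical models. *Annals of Statistics 47*, 795–827.

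Nourdin, I. and G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge: Cambridge University Press.

Ottolini, A. and S. Starr (2026). Pal's permanent conjecture: proof for block uniform matrices. arXiv:2605.25274.

Tripathi, R. (2026). On the partition function of a class of Mallows model. arXiv:2605.03647.

Wang, W., M. J. Wainwright and K. Ramchandran (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *Proceedings of the IEEE International Symposium on Information Theory*, 1373–77.

## APPENDIX

### Preliminaries

We drop boldface. Constants depend only on $\kappa$ unless stated otherwise. An *array* is a collection $v=(v_1,\ldots,v_N)$ of points in $\mathbb R^T$. Steps 1 and 2 define $\bar v_g$, $s_g$, $\hat v$ and $S(v)$. Put

$$z_{g,k\ell}(v)=M^{-1/2}\sum_{i\in g}H_{k\ell}(v_i).$$

Let $Z_{J,g}(v)$ collect these over $1\le k\le J$ and $\ell\le D_k$, and let $Z_J(v)$ collect them over all blocks. We match the coordinates of $S$ with those of $Z_K$: $\sqrt M\bar v_{gt}$ with $z_{g,1t}$, $\sqrt{MT/2}\ln s_g^2$ with $z_{g,2D_2}$, and $\hat z_{g,k\ell}$ with $z_{g,k\ell}$.

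We use three standard facts; see Janson (1997). First, $E[H_{k\ell}(e_i)H_{k'\ell'}(e_j)]$ equals $\rho_{ij}^k$ if $(k,\ell)=(k',\ell')$, and zero otherwise. Thus the vectors $(z_{g,k\ell}(e))_{g\le G}$ are uncorrelated, with covariances $V_k$. Expanding in the Hermite basis also gives, for any correlation matrix $R$ and any $\psi\in L^2(\phi)$,

$$\mathrm{Var}\Big(\sum_{i\in g}\psi(e_i)\Big)\le\|R\|\,M\int\psi^2d\phi.\tag{A.1}$$

Second, a polynomial $X$ of degree $J$ in Gaussian variables satisfies the hypercontractive inequality

$$\|X\|_{L^p}\le(p-1)^{J/2}\|X\|_{L^2},\qquad p\ge2.\tag{A.2}$$

Third, by Mehler's formula, the density of $N(rx,(1-r^2)I)$ with respect to $\phi$ is, for $0<r<1$,

$$\mathcal M(x,v)=1+\sum_{k\ge1}r^k\sum_\ell H_{k\ell}(x)H_{k\ell}(v)=\prod_{t=1}^Tm_r(x_t,v_t),\tag{A.3}$$

where

$$m_\lambda(z,z')=(1-\lambda^2)^{-1/2}\exp\Big\{\frac{2\lambda zz'-\lambda^2(z^2+z'^2)}{2(1-\lambda^2)}\Big\}.$$

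We also use $\sum_{k\ge0}D_kx^k=(1-x)^{-T}$. If $T=o(\ln M)$ and $J=O(\ln M)$, the polynomials of degree at most $J$ form a space of dimension $\binom{T+J}{T}\le\{e(1+J/T)\}^T=M^{o(1)}$. Finally, if $A$ and $B$ have eigenvalues in $[1/(2\kappa),2\kappa]$, then

$$\mathrm{KL}\big(N(\mu,A),N(0,B)\big)\le C\big(|\mu|^2+\|A-B\|_F^2\big).\tag{A.4}$$

We convert such bounds to TV by Pinsker's inequality.

### Three lemmas

The first lemma starts from the classical expression of a permanent as a scalar product of polynomials (Barvinok, 1996). Han and Niles-Weed (2024) use a related complex integral, with the arithmetic–geometric mean inequality, to obtain upper bounds.

LEMMA A.1. *Fix $r\in(0,1)$ and $\eta\in(0,1/2]$, and put $\zeta=\eta/7$. Let $n\le M^\zeta$ and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$, with $0\le\lambda_d\le r$. Let $a_1,\ldots,a_M\in\mathbb R^n$ and $\alpha=M^{-1/2}\sum_ia_i$ satisfy*

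$$|\alpha|\le M^\zeta,\qquad\Big\|\frac1M\sum_ia_ia_i'-\Lambda\Big\|\le2M^{-\eta},\qquad\max_i|a_i|\le2M^{1/2-\eta}.\tag{A.5}$$

*Let $b_1,\ldots,b_M$ and $\beta=M^{-1/2}\sum_jb_j$ satisfy the same bounds. Then, as $M\to\infty$, with constants depending only on $r$ and $\eta$,*

$$\frac{\mathrm{per}(1+a_i'b_j)_{i,j\le M}}{M!}=\{1+O(M^{-\zeta})\}\,\Pi,\qquad \Pi=\prod_{d=1}^n\frac1{\sqrt{1-\lambda_d^2}}\exp\Big\{\frac{2\alpha_d\beta_d-\lambda_d(\alpha_d^2+\beta_d^2)}{2(1-\lambda_d^2)}\Big\}.$$

**Proof:** For a multi-index $\nu$ of total degree $|\nu|\le M$, let $A_\nu$ and $B_\nu$ be the coefficients of $u^\nu$ in $\prod_i(1+a_i'u)$ and $\prod_j(1+b_j'u)$. Expanding the entries $1+\sum_da_{id}b_{jd}$ colours rows and columns with $0,1,\ldots,n$. Counting colour-preserving permutations gives

$$\mathrm{per}(1+a_i'b_j)=\sum_\nu\nu!\,(M-|\nu|)!\,A_\nu B_\nu.$$

These monomials are orthogonal on $\mathbb C^n$ for the weight $(1+|u|^2)^{-M-n-1}$. By Dirichlet's integral, $u^\nu$ has squared norm $\pi^n\nu!(M-|\nu|)!/(M+n)!$. Substitute $u=(p+\mathrm iq)/\sqrt M$, and write $w=p+\mathrm iq$ and $\tilde w=p-\mathrm iq$. Then

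$$\frac{\mathrm{per}(1+a_i'b_j)}{M!}=\frac{(M+n)!}{M!\,M^n}\,\pi^{-n}\int_{\mathbb R^{2n}}F\,dp\,dq,$$

where, with primes denoting transposition without conjugation,

$$F=\frac{\prod_i(1+a_i'w/\sqrt M)\prod_j(1+b_j'\tilde w/\sqrt M)}{(1+w'\tilde w/M)^{M+n+1}}.$$

The ratio $(M+n)!/(M!M^n)$ is $1+O(n^2/M)$. We compare $F$ with

$$\begin{aligned}F_0&=\exp\{\alpha'w+\beta'\tilde w-\tfrac12w'\Lambda w-\tfrac12\tilde w'\Lambda\tilde w-w'\tilde w\}\\&=\exp\{(\alpha+\beta)'p-p'(I+\Lambda)p+\mathrm i(\alpha-\beta)'q-q'(I-\Lambda)q\}.\end{aligned}$$

Replace $q$ by $q+\mathrm iq_0$, where $q_0=\frac12(I-\Lambda)^{-1}(\alpha-\beta)$ has norm $O(M^\zeta)$. Let $\varrho^2=|p|^2+|q|^2$. Throughout the shift,

$$\mathrm{Re}(1+w'\tilde w/M)\ge1+(\varrho^2-|q_0|^2)/M>0,\tag{A.6}$$

and $F$ decays like $\varrho^{-2n-2}$. By Cauchy's theorem in the direction of $q_0$, the integral of $F$ is unchanged. After the shift, $F_0$ is positive. Completing the square shows that $\pi^{-n}F_0/\Pi$ is a normal density on $\mathbb R^{2n}$, under which $E\varrho^2=O(M^{2\zeta})$. It gives mass $1-O(M^{-2\zeta})$ to the ball $\varrho\le M^{2\zeta}$.

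On this ball, the numbers $t_i=a_i'w/\sqrt M$ satisfy $\max_i|t_i|=O(M^{2\zeta-\eta})$ and $\sum_i|t_i|^2=O(M^{4\zeta})$. Hence

$$\sum_i\ln(1+t_i)=\alpha'w-\tfrac12w'\Lambda w+O(M^{6\zeta-\eta}).$$

The same expansion holds for the $b_j$. The logarithm of the denominator is $w'\tilde w+O(M^{8\zeta-1})$. Thus $F=\{1+O(M^{-\zeta})\}F_0$ on the ball, which contributes $\{1+O(M^{-\zeta})\}\Pi$.

Outside the ball, $|\alpha|$, $|\beta|$ and $|q_0|$ are $o(\varrho)$. Fix $r<r_1<r_2<1$, and note that $|w|^2+|\tilde w|^2=2\varrho^2+2|q_0|^2$. Apply the arithmetic–geometric mean inequality to the squared moduli of the $2M$ factors in the numerator. Its modulus is at most

$$\Big\{1+\frac{\mathrm{Re}(\alpha'w+\beta'\tilde w)+(r+2M^{-\eta})(\varrho^2+|q_0|^2)}M\Big\}^M\le(1+r_1\varrho^2/M)^M.$$

With (A.6), this gives

$$|F|\le\Big(\frac{1+r_1\varrho^2/M}{1+r_2\varrho^2/M}\Big)^M(1+r_2\varrho^2/M)^{-n-1}.$$

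The first factor decreases in $\varrho$, so it is at most $\exp(-M^{4\zeta}/C)$. The second has integral $(\pi M/r_2)^n/n!\le\exp(CM^\zeta\ln M)$. Since $\Pi\ge\exp(-CM^{2\zeta})$, the outer region contributes $O(M^{-\zeta})\Pi$. □

The second lemma controls the effect of standardization.

LEMMA A.2. *Let $M\to\infty$, with $T=o(\ln M)$ and $2\le J=O(\ln M)$.*

*(a) Let $|\mu|+|\ln s|\le b\le M^{-1/4}$, and put $U\psi(x)=\psi(\mu+sx)$. On polynomials of degree at most $J$, with the $L^2(\phi)$ norm,*

$$\|U-I\|\le bM^{o(1)},\qquad\|U-I-\mu'\nabla-(\ln s)\,x'\nabla\|\le b^2M^{o(1)}.$$

*(b) If $|Z_{J,g}(v)|\le M^{1/50}$, then $|\bar v_g|+|\ln s_g|\le CM^{-1/2}|Z_{J,g}(v)|$. Moreover, for large $M$,*

$$\big|\sqrt{MT/2}\,\ln s_g^2-z_{g,2D_2}(v)\big|\le M^{-2/5},\qquad|z_{g,k\ell}(\hat v)-z_{g,k\ell}(v)|\le M^{-2/5}$$

*for $2\le k\le J$ and $\ell\le d_k$.*

**Proof:** We have $U=\exp\{(\ln s)x'\nabla\}\exp(\mu'\nabla)$. Each partial derivative has norm at most $\sqrt J$. The operator $x'\nabla$ is the Laplacian plus the operator that multiplies $H_{k\ell}$ by $k$, so its norm is at most $(T+1)J$. Expanding the exponentials proves (a).

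The first two claims of (b) follow from $\bar v_{gt}=M^{-1/2}z_{g,1t}$ and

$$s_g^2=1+\sqrt{2/(MT)}\,z_{g,2D_2}-|\bar v_g|^2/T.$$

For the last claim, apply (a) with $\mu=-\bar v_g/s_g$, $s=1/s_g$ and $b=O(M^{-1/2+1/50})$. Let $\psi=(U-I)H_{k\ell}$. Expanding $\psi$ in the Hermite basis gives

$$\Big|M^{-1/2}\sum_{i\in g}\psi(v_i)\Big|\le\sqrt M\,\Big|\int\psi\,d\phi\Big|+\|\psi\|_{L^2(\phi)}\,|Z_{J,g}(v)|.$$

The function $H_{k\ell}$ is orthogonal to the $x_t$ and to $|x|^2-T$. Integration by parts therefore shows that $\mu'\nabla H_{k\ell}$ and $x'\nabla H_{k\ell}$ have mean zero. Hence $|\int\psi\,d\phi|\le b^2M^{o(1)}$, and the right side is at most $M^{-1/2+2/50+o(1)}$. □

The third lemma applies the interpolation method of Nourdin and Peccati (2012, Chapter 6).

LEMMA A.3. *Let $F$ be a subvector of $Z_J(e)$, with covariance $V$. Let $\mathsf Z\sim N(0,V)$ be independent of $e$, and put $F_\tau=\sqrt\tau F+\sqrt{1-\tau}\,\mathsf Z$. There are polynomials $\Xi_{ab}(e)$ of degree at most $2J$, with*

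$$\|\Xi_{ab}-V_{ab}\|_{L^2}\le CTJ^{3/2}3^JM^{-1/2},$$

*such that, for $0<\tau<1$ and smooth $\psi$ with derivatives of polynomial growth,*

$$\frac d{d\tau}E\psi(F_\tau)=\frac12\sum_{a,b}E\big[\partial_{ab}\psi(F_\tau)(\Xi_{ab}-V_{ab})\big].$$

**Proof:** The coordinate $F_b$ lies in the Wiener chaos of order $k_b$, its Hermite degree. Gaussian integration by parts gives $E[F_b\psi(F)]=\sum_aE[\partial_a\psi(F)\Xi_{ab}]$, where

$$\Xi_{ab}=\frac1{k_b}\sum_{t=1}^T\sum_{i,j}\rho_{ij}\frac{\partial F_a}{\partial e_{it}}\frac{\partial F_b}{\partial e_{jt}}.$$

In particular, $E\Xi_{ab}=V_{ab}$. The derivative formula follows from this identity and the corresponding one for $\mathsf Z$.

For fixed $t$, the inner sum has the form $X=M^{-1}\sum_{i\in g,j\in h}\rho_{ij}\chi(e_i)\tilde\chi(e_j)$. Here $\int\chi^2d\phi\le J$ and $\int|\nabla\chi|^2d\phi\le J^2$, and likewise for $\tilde\chi$. The gradient of $X$ is a sum of two vectors. The first has components $M^{-1}B_i\nabla\chi(e_i)$, $i\in g$, where $B_i=\sum_{j\in h}\rho_{ij}\tilde\chi(e_j)$. By (2.2), $\sum_{i\in g}EB_i^2\le\kappa^2MJ$. By the Cauchy–Schwarz inequality and (A.2), this vector has expected squared norm at most $9^J\kappa^2J^3/M$. The second vector obeys the same bound. The Gaussian Poincaré inequality now gives $\mathrm{Var}X\le\kappa E|\nabla X|^2\le4\kappa^3J^39^J/M$. □

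### Proofs of the main results

**Proof of Theorems 3.1 and 3.2:** Enlarging $\Omega_\kappa$ if necessary, assume that $\kappa\ge2$. Consider a sequence with

$$M\to\infty,\qquad T=o(\ln M),\qquad\ln G=o(\ln M).$$

Call a quantity *negligible* if it is eventually at most $M^{-c_1}$, uniformly in $\theta$, for some $c_1>0$ that depends only on $\kappa$. It suffices to show that the distances are negligible along every such sequence. Indeed, if either theorem failed for each of $c=1,1/2,1/3,\ldots$, the counterexamples would form such a sequence, with distances at least $M^{-o(1)}$.

Set

$$r=(1-1/\kappa)^{1/2},\quad\delta=(1-r)/4,\quad\eta=\delta/5,\quad\zeta=\eta/7,\quad\sigma=M^{-1/10},\quad L=\Big\lceil\frac{6\ln M}{\ln(1/r)}\Big\rceil.$$

Then $\zeta<1/100$, $K\le L$ and $r^L\le M^{-6}$. Also $r^K\le2M^{-\eta}$, because $\ln(1/r)\ge20\eta$. In Parts 1–4 we take $y=e$.

*Part 1: a latent array.* The matrix $\tilde R=(R-I/\kappa)/r^2$ is a correlation matrix of norm at most $\kappa+1$. We may therefore write

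$$e_i=rx_i+\sqrt{1-r^2}\,\epsilon_i.$$

Here the cross-sections of $x$ are independent $N(0,\tilde R)$ vectors, and the $\epsilon_i$ are independent draws from $\phi$, independent of $x$. Since $(\rho_{ij}^k)-I=r^{2k}\{(\tilde\rho_{ij}^k)-I\}$, we have

$$\|V_k-I\|\le\kappa r^{2k}.\tag{A.7}$$

Let $a(\cdot)$ be the vector of functions $r^{k/2}H_{k\ell}$, $1\le k\le L$, and let $\Lambda=\int aa'd\phi$. This matrix is diagonal, with entries $r^k$, and has dimension $M^{o(1)}$. Let $\mathcal A$ be the compact set of arrays $v$ such that

$$|Z_L(v)|\le M^{\zeta/2},\qquad\max_g\Big\|\frac1M\sum_{i\in g}a(v_i)a(v_i)'-\Lambda\Big\|\le M^{-\eta},\qquad\max_i|a(v_i)|\le M^{1/2-\eta}.\tag{A.8}$$

This set is invariant under shuffling. We claim that each of $x$ and $e$ lies in $\mathcal A$ except with negligible probability.

The first condition follows from $E|Z_L|^2\le M^{o(1)}$. For the others, (A.3) gives

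$$|a(v_i)|^2\le\mathcal M(v_i,v_i)=(1-r^2)^{-T/2}\exp\{r|v_i|^2/(1+r)\}.$$

As $(1+\delta)r/(1+r)<1/2$, it follows that $\int|a|^{2+2\delta}d\phi\le C^T=M^{o(1)}$. The third condition thus fails with probability at most

$$GM^{1-(1-2\eta)(1+\delta)+o(1)}\le M^{-\delta/2+o(1)}.$$

For the second condition, we may consequently replace $aa'$ by $aa'1\{|a|\le M^{1/2-\eta}\}$. This changes the mean by at most $M^{-\delta(1-2\eta)+o(1)}=o(M^{-\eta})$. By (A.1), the entry-wise variances of the truncated block average sum to at most

$$CM^{-1}\int|a|^41\{|a|\le\sqrt M\}\,d\phi\le M^{-\delta+o(1)}.$$

Since $\delta>2\eta$, Chebyshev's inequality and a union bound over blocks prove the claim.

*Part 2: a product set.* Describe an array by its means and scales, $(\bar v_g,s_g)_g$, together with its standardized version $\hat v$. Let $\mathcal B$ consist of the arrays whose means and scales are those of some member of $\mathcal A$, and whose standardized version is that of some, possibly different, member. Then $\mathcal B\supset\mathcal A$, and $\mathcal B$ is a compact product set in these coordinates.

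By Lemma A.2(b), each $v\in\mathcal B$ is obtained from a member of $\mathcal A$ by block-wise affine maps with $|\mu|+|\ln s|=O(M^{-1/2+\zeta/2})$. By Lemma A.2(a), such a map multiplies the vector of basis functions, including the constant, by a matrix $I+E$ with $\|E\|_F\le M^{-1/2+\zeta/2+o(1)}$. The same bound holds for the weighted vector $(1,a')'$. This is because the map does not raise degrees, so the weights multiply the entries of $E$ by factors of at most one.

Hence $|Z_L(v)|\le M^\zeta$ on $\mathcal B$, and the last two bounds in (A.8) hold on $\mathcal B$ with an additional factor 2. Lemma A.2(b) then gives

$$|S(v)-Z_K(v)|\le M^{-2/5+o(1)},\qquad v\in\mathcal B.\tag{A.9}$$

*Part 3: factorization of the likelihood.* Let $Q=\phi^{\otimes N}$. Given $x$, the shuffled array has $Q$-density

$$p(x,v)=\prod_g\frac1{M!}\,\mathrm{per}\big(\mathcal M(x_i,v_j)\big)_{i,j\in g}.$$

Define $p_L$ in the same way, with $1+a(x_i)'a(v_j)$ in place of $\mathcal M(x_i,v_j)$. Let $\Delta_i$ be the $L^1(\phi)$ distance between these two kernels as functions of $v_j$. Then

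$$E\Delta_i^2\le\sum_{k>L}D_kr^{2k}\le r^L(1-r)^{-T}\le M^{-6+o(1)}.$$

Thus $x$ lies in $\mathcal A_0=\mathcal A\cap\{\sum_i\Delta_i\le1/M\}$ except with negligible probability. For $x\in\mathcal A_0$, expanding the product for each permutation gives

$$\int|p-p_L|\,dQ\le\prod_i(1+\Delta_i)-1=O(1/M).\tag{A.10}$$

For $x\in\mathcal A_0$ and $v\in\mathcal B$, Lemma A.1 applies in every block, with $\alpha=\Lambda^{1/2}Z_{L,g}(x)$ and $\beta=\Lambda^{1/2}Z_{L,g}(v)$. It yields

$$p_L(x,v)=\{1+O(GM^{-\zeta})\}\prod_g\prod_{k\le L}\prod_{\ell\le D_k}m_{r^k}\big(z_{g,k\ell}(x),z_{g,k\ell}(v)\big).\tag{A.11}$$

For $0\le\lambda\le r$,

$$|\ln m_\lambda(z,z')|\le C\lambda(1+z^2+z'^2),\qquad|\partial_{z'}\ln m_\lambda(z,z')|\le C(|z|+|z'|).$$

By the first bound, the factors with $k>K$ contribute $O(M^{2\zeta-\eta})$ to the logarithm of (A.11).

Let $S^\circ$ be $S$ with $\sigma\xi$ added to the coordinates $\hat z$, where $\xi$ is an independent standard normal vector. Except with negligible probability, $|\xi|\le M^\zeta$. On this event, (A.9) and the second bound show that replacing $Z_K(v)$ by $S^\circ$ changes the logarithm by $O(\sigma M^{2\zeta})$. Consequently, on $\mathcal A_0\times\mathcal B\times\{|\xi|\le M^\zeta\}$, the function $p_L$ equals a positive function $\mathcal F(x,S^\circ)$ up to a negligible relative error.

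The complement of this set has negligible probability under the true law. By (A.10), the integral of $p_L$ over the set is at most $1+O(1/M)$. We may therefore integrate out $x$. The joint law of the shuffled array and $\xi$ is at negligible total variation distance from the measure

$$\mathcal F_R(S^\circ)\,1\{v\in\mathcal B\}\,1\{|\xi|\le M^\zeta\}\,Q(dv)\,P(d\xi),\tag{A.12}$$

where $\mathcal F_R(\cdot)=E[1\{x\in\mathcal A_0\}\mathcal F(x,\cdot)]$.

Under $Q$, the means and scales are independent of $\hat v$. This remains true after restriction to the product set $\mathcal B$. The factor $\mathcal F_R(S^\circ)$ does not affect conditional laws given $S^\circ$. Under (A.12), the conditional law of $\hat v$ given $S^\circ$ therefore has a version that depends only on $\hat z+\sigma\xi$, and not on $R$, the means or the scales.

Define a *reconstruction* from a value of $S^\circ$ as follows. Draw $\hat v$ from this conditional law, read off the means and scales, and return $v_i=\bar v_g+s_g\hat v_i$. It reproduces the distribution of $v$ exactly under (A.12). Hence it reproduces the law of the shuffled array with negligible error.

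*Part 4: normal approximation.* Let $\mathsf Z$ consist of independent $N(0,V_k)$ vectors, $D_k$ of them for each $k\le K$. We show that the TV distance between $S^\circ(e)$ and $\mathsf Z$ is negligible.

Extend $\xi$ to a standard normal vector $\xi^*$ by adding components $\xi_g^{(1)}\in\mathbb R^T$ for the means and $\xi_g^{(2)}\in\mathbb R$ for the scales. For any Borel set $A$, the function $\psi(z)=P(z+\sigma\xi^*\in A)$ is $\sigma^{-1}$-Lipschitz, with second partial derivatives bounded by $\sigma^{-2}$. Since $3^K\le M^{0.06}$, Lemma A.3 and (A.9) give

$$|E\psi(S(e))-E\psi(\mathsf Z)|\le\sigma^{-2}M^{-0.44+o(1)}+\sigma^{-1}M^{-2/5+o(1)}+P(e\notin\mathcal A).$$

Thus $S(e)+\sigma\xi^*$ is at negligible distance from $\mathsf Z+\sigma\xi^*$. By (A.4), it is also at negligible distance from $\mathsf Z$.

It remains to remove the noise from the means and scales. Put

$$e_i^*=\bar e_g+\sigma M^{-1/2}\xi_g^{(1)}+\exp\big(\sigma\xi_g^{(2)}/\sqrt{2MT}\big)(e_i-\bar e_g),\qquad i\in g.$$

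Then $S^\circ(e^*)=S(e)+\sigma\xi^*$ exactly. Condition on the added components, whose norm is at most $M^\zeta$ except with negligible probability. The cross-sections of $e^*$ are then independent and normal. Their covariance is $(I+B)R(I+B)'$, where $\|B\|_F^2\le C\sigma^2M^{2\zeta}/T$. The squared norms of their means sum to at most $\sigma^2M^{2\zeta}$. By (A.4), the distance between the laws of $e^*$ and $e$ is negligible. This proves the assertion.

*Part 5: conclusion.* Fix $f_g\in\mathbb R^T$ and $\gamma_g>0$. The map $v_i\mapsto f_g+\gamma_g^{1/2}v_i$ leaves $\hat v$ unchanged and sends $(\bar v_g,s_g)$ to $(f_g+\gamma_g^{1/2}\bar v_g,\gamma_g^{1/2}s_g)$. Shuffling, the computation of $S^\circ$ and the reconstruction all commute with it. The bounds of Parts 3 and 4 therefore hold for (2.1) conditionally on $f$, with $\mathsf Z$ transformed accordingly. Hence they hold unconditionally.

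The statistic $S$ is a function of the shuffled panel. Conversely, adding $\sigma\xi$ to $S$ and reconstructing returns the shuffled panel with negligible error. This proves Theorem 3.1.

By Part 4, the shuffled panel is also at negligible distance from the transformed vector $\mathsf Z$. After averaging over $f$, this consists of $T$ vectors with law $N(0,M\Psi_G)$, the vector $u$, and $d_k$ vectors with law $N(0,V_k)$ for each $2\le k\le K$, all independent. The observations $u,W_1,\ldots,W_K$ are sufficient for it. Finally, the matrices $W_k$ with $k>K$ can be simulated from $\mathcal W(d_k,I)$. By (A.4) and (A.7), the KL divergence incurred is at most

$$CG\sum_{k>K}D_kr^{4k}\le CG\,r^K(1-r^3)^{-T},$$

which is negligible. This proves Theorem 3.2. □

**Proof of Theorem 4.1:** By Theorem 3.2, $\mathrm{TV}(P_\theta,P_{\tilde\theta})$ is within $2M^{-c}$ of the corresponding distance in (3.3). There, $W_1$ has the same law under both parameters and $u$ has the same mean. By sufficiency, we are comparing $D_k$ independent draws from $N(0,V_k)$ with $D_k$ draws from $N(0,\tilde V_k)$, for each $k\ge2$.

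The Hellinger affinity for one draw is $\prod_j\{2\sqrt{\mu_j}/(1+\mu_j)\}^{1/2}$, where the $\mu_j\in[\kappa^{-2},\kappa^2]$ are the eigenvalues of $V_k^{-1/2}\tilde V_kV_k^{-1/2}$. Its negative logarithm lies between constant multiples of $\sum_j(\mu_j-1)^2$, and hence of $\|V_k-\tilde V_k\|_F^2$. Affinities multiply over independent draws. The total affinity $A$ satisfies $1-A\le\mathrm{TV}\le(1-A^2)^{1/2}$, which gives the result. □

**Proof of Corollary 4.1:** Each network uses at most $mn_0^2\le M$ units of any block. Both satisfy (2.2), network B by eigenvalue interlacing. They have the same $V_k$ for every $k$, so Theorem 4.1 applies with $\mathcal J=0$. Maximal error probabilities are at least their averages over relabellings. This proves (a).

For (b), let $b$ be the smallest non-zero absolute correlation in the motif. If $T\ge C\ln N$ with $C$ large, Bernstein's inequality and a union bound give $\max_{i,j}|y_i'y_j/T-\rho_{ij}|<b/2$ with probability tending to one. Choose A if some unit has an absolute sample covariance above $b/2$ with two other units, and choose B otherwise. This test is consistent and invariant to shuffling. The two networks have identical laws in (3.3), so the equivalence fails. □

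**Proof of Theorem 4.2:** Constants may now depend also on $\rho$, $\rho_0$, $\omega$ and $\varepsilon$.

(a) We may take $T=\lceil(1+\varepsilon)T^*\rceil$. Then $T$ and $k$ are of order $\ln\ln G$, and eventually $d_k=D_k$. Since $k$ is even, tied blocks have $v_{k,gh}\ge\omega\rho^k$. Since $\sum_j\rho_{ij}^2\le\kappa^2$, other distinct blocks have

$$0\le v_{k,gh}\le\kappa^2\rho_0^{k-2}=o(\rho^k).$$

It suffices to show that $\max_{g\ne h}|\hat w_{k,gh}/d_k-v_{k,gh}|=o_p(\rho^k)$, uniformly over $\Omega^*$.

By Stirling's formula and $k/T\to\rho^2/(1-\rho^2)$,

$$d_k\rho^{2k}=(1-\rho^2)^{-T+o(T)}=(\ln G)^{1+\varepsilon+o(1)}.\tag{A.13}$$

Let $p=2\lceil2\ln G\rceil$. The condition on $M$ implies that $p^k$, $\binom{T+k}{k}$ and $\rho^{-k}$ are all $M^{o(1)}$.

Fix $g\ne h$. Apply Lemma A.3, with $J=k$, to $F=(z_{g,k\ell}(e),z_{h,k\ell}(e))_{\ell\le d_k}$. Put

$$X(F)=d_k^{-1}\sum_\ell z_{g,k\ell}z_{h,k\ell}-v_{k,gh},\qquad U(\tau)=E\,X(F_\tau)^p.$$

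The second partial derivatives of $X^p$ are bounded by $p^2X^{p-2}(|F|^2+|X|)$. By (A.2), $|F_\tau|^2+|X(F_\tau)|$ has $L^p$ norm at most $M^{o(1)}$, and $\Xi_{ab}-V_{ab}$ has $L^p$ norm at most $M^{-1/2+o(1)}$. Hölder's inequality gives $|U'|\le U^{1-2/p}M^{-1/2+o(1)}$. Therefore

$$U(1)^{2/p}\le U(0)^{2/p}+M^{-1/2+o(1)}.$$

At $\tau=0$, $X$ is an average of $d_k$ independent centred sub-exponential variables. Bernstein's inequality and (A.13) give

$$U(0)^{1/p}\le C\big(\sqrt{p/d_k}+p/d_k\big)=o(\rho^k).$$

Hence $\|X(F)\|_{L^p}=o(\rho^k)$. By Markov's inequality, $|X(F)|$ exceeds three times this norm with probability at most $3^{-p}\le G^{-4}$. A union bound covers all pairs of blocks.

In the same way, (A.2) gives $\max_g|Z_{k,g}(e)|\le M^{1/50}$ with probability tending to one. Since $\hat y=\hat e$, Lemma A.2(b) shows that replacing $z$ by $\hat z$ changes each $X(F)$ by $O(M^{-2/5+1/50})=o(\rho^k)$. This proves (a).

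(b) Take $\Sigma_G=0$ and $\Gamma_G=I$. For each pair $\{g,h\}$, match the units of $g$ with those of $h$ at correlation $\rho$, and let all other correlations be zero. This parameter belongs to $\Omega^*$. Let $P_{gh}$ be its shuffled law, and let $P_0$ be the law under $R=I$.

Under $P_{gh}$, the two blocks form a broken sample of size $M$. We use the following formula (Bai and Hsing, 2005; Jiao et al., 2025, Theorem 1 and Remark 1). Suppose that the density of one pair, relative to the product of its marginals, is square integrable, with singular values $1=\lambda_0\ge\lambda_1\ge\cdots$. Then the second moment of the broken-sample likelihood ratio under independence is the coefficient of $z^M$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$.

This coefficient is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}$. By (A.3), the singular values here are $\rho^k$, with multiplicity $D_k$. Jensen's inequality gives

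$$\mathrm{KL}(P_{gh},P_0)\le-\sum_{k\ge1}D_k\ln(1-\rho^{2k})\le(1-\rho^2)^{-T-1}=O\big((\ln G)^{1-\varepsilon}\big).$$

By Fano's inequality, the probability of identifying $\{g,h\}$, averaged over the $\binom G2$ pairs and over relabellings, tends to zero. This proves (b).

(c) Use the same alternatives. For the block averages alone, the divergence from $P_0$ is $-(T/2)\ln(1-\rho^2)=o(\ln G)$. Fano's inequality again gives the result. □
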